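\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\lcp}{\operatorname{lcp}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\lo}{\operatorname{lo}}
\newcommand{\hi}{\operatorname{hi}}
\newcommand{\fmin}{f_{\min}}
\newcommand{\fmax}{f_{\max}}

\begin{document}
\title{Solving Lexicographic Term Constraints\\ over the Herbrand Universe}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Solving Lexicographic Term Constraints}
\institute{}
\maketitle

\begin{abstract}
SAT encodings of the connection method avoid symmetry by sorting clause copies in the dictionary order on terms.
We determine the cost of enforcing this order exactly: that is, of solving conjunctions of equations, disequations and inequalities between tuples of terms, over a finite signature with a total precedence and at least two ground terms.
The problem is in P if every constant has a non-constant symbol directly on either side of it in the precedence, and NP-complete otherwise.
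If solutions may use fresh symbols, it is in P for every total precedence.
\end{abstract}

\section{Introduction}
A matrix proof may contain many copies of one clause, and permuting these copies yields essentially the same proof.
In their SAT encoding of the connection method, Eisenhofer, Rawson and Kov\'acs~\cite{spanning,finding} remove this symmetry by requiring the tuples of terms substituted into successive copies to increase.
They compare terms first by root symbol, using an arbitrary total \emph{precedence}, and then by arguments from left to right.
Unlike the orders usual in theorem proving, this one need not be well-founded.

Such constraints interact with each other and with the Herbrand universe, so checking them one at a time misses conflicts.
Section~6.4 of~\cite{spanning} points this out and leaves the cost of stronger checks undetermined.
Precedent is discouraging: constraint solving is NP-complete for both lexicographic path orders~\cite{nieuwenhuis} and Knuth--Bendix orders~\cite{kbo}.

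\emph{We ask what it costs to detect every conflict, and whether the choice of precedence matters.}
It turns out to decide the complexity.
Call a precedence \emph{separated} if its least and greatest symbols are not constants and no two constants are consecutive.
For separated precedences, an extension of unification solves conjunctions of constraints in polynomial time (Section~\ref{sec:poly}).
Its main ingredient is an occurs check on \emph{pairs} of terms.
For any total precedence on a finite signature, a solvable constraint has a solution with polynomially many subterms (Section~\ref{sec:small}).
Together with a simple reduction, this shows that all non-separated precedences are NP-complete, provided there are at least two ground terms (Section~\ref{sec:dichotomy}).

The same reduction applies to every well-founded total order, so giving up well-foundedness is what makes a polynomial algorithm possible.
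When a signature admits no separated precedence, the algorithm still finds exactly those conflicts that persist under the addition of fresh symbols (Section~\ref{sec:pruning}).

\section{Preliminaries}
Throughout, $\Sigma$ is a finite signature containing a constant $a$, and $\prec$ is a total precedence on $\Sigma$ with least symbol $\fmin$ and greatest symbol $\fmax$.
The set of ground terms is $T$.

\subsection{Terms as Words}
We identify a term $t$ with its spelling in prefix notation, of length $|t|$.
No term is a proper prefix of another, and the order of~\cite{spanning} on $T$ is the dictionary order on these words, also written $\prec$.
Tuples of equal length are compared lexicographically.

A word is \emph{open} if it is a proper prefix, possibly empty, of a ground term.
Appending a non-constant symbol to an open word leaves it open.
A nonempty open word factors uniquely as $f\,t_1\cdots t_{i-1}\,\beta'$, where the $t_j$ are terms, $\beta'$ is open, and $i$ is at most the arity of $f$.
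For open $\beta$, we write $\overline{\beta}$ for the term obtained by appending copies of $a$.

Let $\lcp(u,v)$ be the length of the longest common prefix of $u$ and $v$.
Among finite or infinite words none of which is a proper prefix of another, those with a given prefix form an interval. Hence
\begin{equation}
\label{eq:nest}
s \preceq u \preceq v \preceq t \quad\Longrightarrow\quad \lcp(u,v) \ge \lcp(s,t).
\end{equation}

\subsection{Constraints}
A \emph{constraint} is a conjunction of atoms $\bar s = \bar t$, $\bar s \ne \bar t$, $\bar s \preceq \bar t$ and $\bar s \prec \bar t$, where $\bar s$ and $\bar t$ are equally long tuples of terms with variables.
A \emph{solution} is a substitution into $T$ that makes every atom true.
Terms may be given as directed acyclic graphs (DAGs).
Our upper bounds hold even if $\Sigma$ and its precedence are part of the input, with arities in unary.
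Our lower bounds hold when they are fixed.

We use one standard result~\cite{paterson}: most general unifiers of DAGs can be computed and applied in polynomial time, without increasing the number of distinct subterms.

\subsection{Separated Precedences}
A \emph{jump} in a total order is a pair $p \prec q$ with nothing strictly in between.

\begin{lemma}[Density]
\label{lem:dense}
Suppose $|T| \ge 2$. The precedence is separated iff $T$ has no jump.
\end{lemma}
\begin{proof}
Two consecutive constants form a jump.
If $\fmin$ is a constant and $g$ is the next symbol, then $\fmin \prec g(\fmin,\ldots,\fmin)$ is a jump, and dually for $\fmax$.
Conversely, let the precedence be separated, and let $s \prec t$ begin with $\beta f$ and $\beta g$, where $f \prec g$.
For large $m$, the term $\overline{\beta f \fmax^m}$ lies between them if $f$ is not a constant, and $\overline{\beta g \fmin^m}$ does if $g$ is not.
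Otherwise take $\overline{\beta e}$ for a non-constant $e$ with $f \prec e \prec g$.
\qed
\end{proof}

\section{Solving Constraints via Unification}
\label{sec:poly}
In this section the precedence is separated.
In particular, $\fmin$ and $\fmax$ are distinct and are not constants.

\subsection{Algorithm Overview}
We replace each equation by two weak inequalities, and each strict inequality by a weak one and a disequation.
The constraint $\Phi$ then contains only $\preceq$ and $\ne$.

\paragraph{\bf Nodes.}
The \emph{nodes} are the distinct subterms of $\Phi$ and two \emph{sentinels}, $-\infty$ and $+\infty$.
The sentinels have roots $\fmin$ and $\fmax$ respectively, and every argument of a sentinel is that sentinel itself.
Under any substitution they denote the infinite words $\fmin^\omega$ and $\fmax^\omega$, which lie strictly below and above all of $T$.

Two nodes are \emph{similar} if neither is a variable and they have the same root.
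The \emph{leading pairs} of tuples $\bar s,\bar t$ are those $(s_j,t_j)$ such that $s_k$ and $t_k$ are the same node for all $k<j$.
The leading pairs of similar nodes are those of their argument tuples.

\paragraph{\bf Closure.}
Let $\sqsubseteq$ be the least reflexive and transitive relation on nodes such that
\begin{enumerate}
\item[(i)] $-\infty \sqsubseteq u \sqsubseteq +\infty$ for every node $u$;
\item[(ii)] it contains the leading pairs of every inequality $\bar s \preceq \bar t$ of $\Phi$;
\item[(iii)] it contains the leading pairs of any similar nodes $s \sqsubseteq t$.
\end{enumerate}

\paragraph{\bf The pair graph.}
Suppose $\sqsubseteq$ is antisymmetric.
The vertices of the \emph{pair graph} are the pairs $(u,v)$ with $u \sqsubseteq v$, except $(-\infty,-\infty)$ and $(+\infty,+\infty)$.
Whenever
\[
s \sqsubseteq u \sqsubseteq v \sqsubseteq t \qquad\text{with $s$ and $t$ similar,}
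\]
there is an edge from $(u,v)$ to each leading pair of $s,t$.
The target is a vertex: an excluded pair could only arise if $s=t$ were a sentinel, and then $(u,v)$ would be excluded too.

\paragraph{\bf Algorithm $\mathcal A$.}
Compute $\sqsubseteq$ and proceed as follows.
\begin{enumerate}
\item Reject if $s \sqsubseteq t$ for non-variable nodes such that $s$ has the greater root.
\item Suppose $s \sqsubseteq t \sqsubseteq s$ for distinct nodes. Reject if one is a sentinel or if they do not unify. Otherwise apply their most general unifier to $\Phi$ and start again.
\item Reject if the pair graph has a cycle.
\item Reject if some disequation has identical sides. Otherwise accept.
\end{enumerate}

\begin{example}
Take $e \prec a \prec f \prec h \prec b \prec g$, with $e,f,g$ unary and $h$ binary. The three constraints
\[
f(y) \preceq y \preceq x \preceq f(x), \qquad
h(x,a) \preceq x \preceq h(x,b), \qquad
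g(x) \preceq x
\]
each pass steps~1 and~2.
Step~3 rejects them because of loops at $(y,x)$, $(x,x)$ and $(x,+\infty)$, respectively.
\end{example}

\subsection{Soundness and Complexity}
\begin{theorem}[Soundness]
\label{thm:sound}
If $\mathcal A$ rejects, then the inequalities of $\Phi$ together with at most one of its disequations have no solution.
\end{theorem}
\begin{proof}
Let $\theta$ solve the inequalities.
Consider a leading pair $(s_j,t_j)$ of similar nodes $s,t$ that are not both sentinels.
There is a nonempty finite word $w$ such that
\begin{equation}
\label{eq:lead}
s\theta \text{ begins with } w\,(s_j\theta) \quad\text{and}\quad t\theta \text{ begins with } w\,(t_j\theta).
\end{equation}
Namely, $w$ consists of the root and the first $j-1$ arguments, where $j=1$ if one node is a sentinel.
By~\eqref{eq:lead} and induction on the closure, $u \sqsubseteq v$ implies $u\theta \preceq v\theta$.
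Thus step~1 does not reject.
In step~2 we have $s\theta = t\theta$, so this step does not reject either, and applying the unifier does not change the value of any term under $\theta$.

Label each vertex $(u,v)$ of the pair graph by $\lcp(u\theta,v\theta)$, which is finite.
Along an edge, \eqref{eq:nest} and~\eqref{eq:lead} give
\[
\lcp(u\theta,v\theta) \ge \lcp(s\theta,t\theta) > \lcp(s_j\theta,t_j\theta),
\]
so there is no cycle.
If the inequalities are solvable, $\mathcal A$ can therefore reject only in step~4, and the disequation found there fails in all their solutions.
\qed
\end{proof}

\begin{theorem}[Complexity Bound]
\label{thm:time}
$\mathcal A$ runs in polynomial time.
\end{theorem}
\begin{proof}
Each restart eliminates a variable and does not increase the number $n$ of nodes.
Each round computes a closure of at most $n^2$ pairs and searches a graph with at most $n^2$ vertices.
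\qed
\end{proof}

\subsection{Constructing a Solution}
Suppose $\mathcal A$ accepts, and consider its last round.
We first solve $\Phi$ with the help of fresh constants, and then eliminate them.

\paragraph{\bf Brackets.}
A \emph{bracket} is a pair $B=(L,U)$ of nonempty sets of nodes such that $L$ is downward closed, $U$ is upward closed, and every pair in $L \times U$ is a vertex of the pair graph.
It describes a term through lower and upper bounds.
Each non-sentinel node $u$ gives a bracket
\[
[u] = (\{s : s \sqsubseteq u\},\ \{t : u \sqsubseteq t\}),
\]
and $u \in L \cap U$ holds only if $B=[u]$.
We order brackets by setting $(L,U) \le (\tilde L,\tilde U)$ iff $L \subseteq \tilde L$ and $U \supseteq \tilde U$.

Let $\lo(B)$ be the greatest root of a non-variable node in $L$, and $\hi(B)$ the least such root in $U$.
They exist because of the sentinels, are monotone in $B$, and satisfy $\lo(B) \preceq \hi(B)$ by step~1.
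We call $B$ \emph{fixed} if $B=[t]$ for a non-variable $t$; then both equal the root of $t$.
Any other bracket is \emph{loose} if $\lo(B) \prec \hi(B)$, and \emph{tight} otherwise.

Let $B$ be tight with $\lo(B)=\hi(B)=f$.
Any $s \in L$ and $t \in U$ with root $f$ are distinct, so they differ in some argument.
Choose a \emph{defining pair} $(s,t)$ among them whose first difference has the largest possible \emph{index} $i$.
The \emph{stem} of $B$ is $f,s_1,\ldots,s_{i-1}$.
It contains no sentinel, since $i=1$ if $s$ or $t$ is one.
A node \emph{extends} the stem if it has this root and these first $i-1$ arguments.
Put $B'=(L',U')$, where
\begin{align*}
L' &= \{u : u \sqsubseteq s'_i \text{ for some } s' \in L \text{ extending the stem}\},\\
U' &= \{v : t'_i \sqsubseteq v \text{ for some } t' \in U \text{ extending the stem}\}.
\end{align*}
For any such $s'$ and $t'$, we have $s'_i \sqsubseteq t'_i$ by~(iii), and $s'_i \ne t'_i$ by maximality of $i$.
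So $B'$ is a bracket and $L' \cap U' = \emptyset$.
For a fixed bracket $[t]$ with $t=f(t_1,\ldots,t_k)$, we take the defining pair to be $(t,t)$, the index to be $k+1$, and the stem to be $f,t_1,\ldots,t_k$.

Let $\rho(u,v)$ be the length of a longest path from $(u,v)$ in the acyclic pair graph.
The \emph{rank} $\rho(B)$ is the maximum of $\rho$ over $L \times U$.

\begin{lemma}[Descent]
\label{lem:descent}
If $B$ is fixed or tight and $s_j$ is a node in its stem, then $\rho([s_j]) < \rho(B)$.
If $B$ is tight, then $\rho(B') < \rho(B)$.
\end{lemma}
\begin{proof}
If $u \sqsubseteq u' \sqsubseteq v' \sqsubseteq v$, every successor of the vertex $(u,v)$ is a successor of the vertex $(u',v')$, so $\rho(u,v) \le \rho(u',v')$.
Thus $\rho([s_j]) = \rho(s_j,s_j)$.
As $(s_j,s_j)$ is a leading pair of the defining pair $(s,t)$, this is less than $\rho(s,t) \le \rho(B)$.
For $(u,v) \in L' \times U'$ with witnesses $s',t'$, we likewise get
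$\rho(u,v) \le \rho(s'_i,t'_i) < \rho(s',t') \le \rho(B)$.
\qed
\end{proof}

\paragraph{\bf Trails.}
Different variables may lead to the same bracket, so we record how a bracket was reached.
A \emph{trail} is a sequence of brackets, the first being its \emph{head} and the last its \emph{origin}.
Trails are generated by two rules: each $[u]$ is a trail, and if $p$ is a trail with tight head $B$, then $B'p$ is a trail.
By Lemma~\ref{lem:descent} there are finitely many.
Extend $\le$ to a total order on brackets, and let $\lhd$ be the resulting strict dictionary order on trails.

For each trail $p$ with loose head $B$, introduce a fresh constant $c_p$.
Place it in the precedence between $\lo(B)$ and the next symbol of $\Sigma$, which exists as $\lo(B) \prec \hi(B)$.
Constants placed between the same two symbols are ordered by $\lhd$.
By recursion on the rank of the head $B$ of $p$, define
\[
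\val(p) =
\begin{cases}
c_p & \text{if $B$ is loose,}\\
f(\val[s_1],\ldots,\val[s_{i-1}]) & \text{if $B$ is fixed,}\\
f(\val[s_1],\ldots,\val[s_{i-1}],\val(B'p),a,\ldots,a) & \text{if $B$ is tight,}
\end{cases}
\]
where $f,s_1,\ldots,s_{i-1}$ is the stem of $B$.
Let $x\theta = \val[x]$ for each variable $x$.
Then $u\theta = \val[u]$ for every non-sentinel node $u$.

\begin{lemma}[Order]
\label{lem:order}
If trails $p \lhd q$ have heads $B \le C$, then $\val(p) \prec \val(q)$.
\end{lemma}
\begin{proof}
We use induction on $\rho(B)+\rho(C)$, each appeal being justified by Lemma~\ref{lem:descent}.
Note that $B<C$ already implies $p \lhd q$.

If $\lo(B) \prec \lo(C)$, the roots of the two values decide the comparison.
So let $\lo(B)=\lo(C)=f$.
If $C$ is loose, then $\val(q)=c_q$, while $\val(p)$ has root $f$ or equals $c_p$; both are below $c_q$.
If $C$ is not loose, then $\hi(B) \preceq \hi(C) = f$, so $B$ is not loose either.

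Write $B=(L,U)$ and $C=(\tilde L,\tilde U)$, with defining pairs $(s,t)$ and $(\tilde s,\tilde t)$ and indices $i$ and $l$.
Since $s \in L \subseteq \tilde L$, we have $s \sqsubseteq \tilde t$.
Suppose the stems first differ at an argument $j < \min(i,l)$.
Then $(s_j,\tilde t_j)$ is a leading pair of $s,\tilde t$, so $[s_j] < [\tilde t_j]$, and induction applies to the $j$th arguments of the values.
Otherwise the values agree before argument $\min(i,l)$, and there are three cases.
\begin{enumerate}
\item If $i<l$, then $B$ is tight, and $\tilde t \in \tilde U \subseteq U$ extends its stem.
Hence $\tilde t_i \in U'$ and so $B' < [\tilde t_i]$.
By induction, $\val(B'p) \prec \val[\tilde t_i]$.
\item If $i>l$, then $C$ is tight, and $s \in \tilde L$ extends its stem.
Hence $[s_l] < C'$, and by induction $\val[s_l] \prec \val(C'q)$.
\item If $i=l$, the stems coincide, and the brackets are both fixed or both tight.
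Were they fixed, we would have $B=C$ and so $p=q$, as a trail with fixed head has length one.
So both are tight, and $B' \le C'$.
As $B'p \lhd C'q$, induction gives $\val(B'p) \prec \val(C'q)$.
\qed
\end{enumerate}
\end{proof}

\begin{lemma}[Distinctness]
\label{lem:distinct}
Distinct non-sentinel nodes have distinct values under $\theta$.
\end{lemma}
\begin{proof}
Take a counterexample $u \ne v$ of least total size.
One of the two, say $u$, is a variable, since otherwise some pair of arguments would be a smaller counterexample.
The longest trail $p$ with origin $[u]$ has a loose head, and $c_p$ occurs in $u\theta$.

Let $q$ be any trail with another origin.
Each argument of $\val(q)$ is $a$, or $u\theta$, or the value of a trail whose origin is again not $[u]$.
By induction on rank, if $c_p$ occurs in $\val(q)$, then $u\theta$ is a proper subterm of $\val(q)$.
For $q=[v]$, this contradicts $u\theta=v\theta$.
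\qed
\end{proof}

\begin{lemma}[Eliminating Fresh Constants]
\label{lem:eliminate}
Let $G$ be the set of subterms of the values $u\theta$ of non-sentinel nodes.
There is a replacement $\eta$ of the fresh constants by members of $T$ that is strictly increasing on $G$.
\end{lemma}
\begin{proof}
Let $H$ bound the lengths of the members of $G$.
Consider the fresh constants between two consecutive symbols $f \prec g$ of $\Sigma$, in increasing order.
If $f$ is not a constant, replace them by terms $\overline{f\fmax^m}$ with increasing exponents $m>H$.
Otherwise $g$ is not a constant, and we use terms $\overline{g\fmin^m}$ with decreasing exponents $m>H$.
In both cases their relative order is kept.

Every replacement begins with two different symbols, because $f \ne \fmax$ and $g \ne \fmin$.
For $u \in G$, the word $u\eta$ therefore begins with at most $H$ copies of any one symbol.
For a non-constant $f$ and $m,m'>H$, it follows that
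\[
\overline{f\fmin^{m}} \prec \overline{f\fmax^{m'}},
\quad\text{with $u\eta$ strictly between them whenever $u \in G$ has root $f$.}
\]

Now let $u \prec v$ in $G$ have different roots.
By construction, the root of $u\eta$ is at most that of $v\eta$.
If both roots equal $f$, then each of $u,v$ is a fresh constant just below $f$, a term with root $f$, or a fresh constant just above $f$.
We have shown that $\eta$ keeps these three kinds in order, and that it keeps the order within the first and third.
So $u\eta \prec v\eta$.
For arbitrary $u \prec v$ in $G$, apply this to the subterms starting at their first differing symbol.
\qed
\end{proof}

\begin{theorem}[Completeness]
\label{thm:complete}
If $\mathcal A$ accepts, the input has a solution in $T$.
\end{theorem}
\begin{proof}
In the last round, each inequality either has identical sides or first differs at nodes $s_j \sqsubseteq t_j$.
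In the latter case $[s_j]<[t_j]$, so $\theta$ satisfies it by Lemma~\ref{lem:order}.
The disequations hold by step~4 and Lemma~\ref{lem:distinct}.
By Lemma~\ref{lem:eliminate}, $\theta\eta$ is a solution in $T$.
Composing it with the unifiers from step~2 solves the input.
\qed
\end{proof}

\section{Shrinking Solutions}
\label{sec:small}
We now allow any total precedence.
Intervals of $T$ may be finite, so we can no longer assume there is room for fresh constants.
Instead we start from a solution and rebuild it.

\begin{theorem}[Small Solutions]
\label{thm:small}
A solvable constraint with $n$ distinct subterms, over symbols of arity at most $r \ge 1$, has a solution with $O(rn^3)$ distinct subterms.
\end{theorem}

The proof occupies this section.
The claim is trivial if all symbols are constants, so fix a non-constant symbol $h$.
We may assume that $a$ occurs in the constraint.
Let $\theta$ be a solution, $V$ the set of values of the subterms of the constraint, and $W \subseteq V$ the set of values of its non-variable subterms.
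All arguments of members of $W$ lie in $V$.
We shall construct a strictly increasing map $\nu : V \to T$ with a small image such that
\begin{equation}
\label{eq:hom}
\nu(f(t_1,\ldots,t_k)) = f(\nu(t_1),\ldots,\nu(t_k)) \quad\text{for all } f(t_1,\ldots,t_k) \in W.
\end{equation}
The substitution $x \mapsto \nu(x\theta)$ then gives each subterm $u$ the value $\nu(u\theta)$, so it is a solution.

\subsection{Thin and Wide Zones}
Let $\hat T$ consist of $T$ and the infinite words $\beta h^\omega$ with $\beta$ open.
No member of $\hat T$ is a proper prefix of another.
The \emph{slot} of $e \in \hat T \setminus W$ is its shortest prefix that is not a prefix of a member of $W$.
There are finitely many slots, and each is a term or an open word.
The elements with slot $\gamma$ are exactly those beginning with $\gamma$, so they form an interval.

Between consecutive members $s \prec t$ of $W$, the slot of $e$ has length
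\[
1+\max(\lcp(s,e),\lcp(e,t))
\]
by~\eqref{eq:nest}.
Both arguments of the maximum depend only on the slot.
As $e$ grows, the first weakly decreases and the second weakly increases.
Splitting where the second overtakes the first gives two intervals on which slot length is weakly monotone.
It is also weakly monotone below and above all of $W$.
This divides $\hat T \setminus W$ into at most $2n$ intervals.

Read each interval in a direction in which slot length does not decrease, and split it just before the first open slot, if there is one.
Call the first part a \emph{thin zone} and the remainder a \emph{wide zone}, discarding empty parts.
There are $z \le 4n$ zones, and all infinite words lie in wide ones.
For a wide zone $Z$, let $\beta_Z$ be a shortest open word with $\beta_Z h^\omega \in Z$.

\begin{lemma}[Zones]
\label{lem:zones}
Length is weakly monotone along a thin zone, and all arguments of its members, except possibly the last, lie in $V$.
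For a wide zone $Z$, the word $\beta_Z$ exists, and $|\beta_Z| \le |e|$ for every term $e \in Z$.
\end{lemma}
\begin{proof}
A member of a thin zone equals its slot, so length is monotone.
Deleting its last symbol leaves a prefix of a member of $W$.
Unless it is a constant, it therefore shares its root and all arguments before the last with that member.
The first slot $\gamma$ of a wide zone $Z$ is open and is a shortest slot in $Z$.
Hence $\gamma h^\omega \in Z$ and $|\beta_Z| \le |\gamma| \le |e|$.
\qed
\end{proof}

Let $Z_0$ be the zone of $h^\omega$.
For every other wide zone $Z$, the word $\beta_Z$ is nonempty and factors as
\begin{equation}
\label{eq:beta}
\beta_Z = f\,t_1\cdots t_{i-1}\,\beta'.
\end{equation}
Let $Z'$ be the wide zone of $\beta' h^\omega$, so that $|\beta_{Z'}| \le |\beta'| < |\beta_Z|$.
Let $V_1$ consist of $V$ and all terms $t_j$ in these factorisations.
Then $|V_1| = O(rn)$.

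\subsection{Choosing Definitions}
We next choose a small set $S \supseteq V_1$ of terms.
Each member $e$ outside $Z_0$ receives a \emph{definition} $\phi(e)$, a term whose arguments lie in $S$.
Members of $W$ are their own definitions, and any other definition lies in the zone of the term it defines.

\paragraph{\bf Thin zones.}
Call $(S,\phi)$ \emph{admissible} if $V_1 \subseteq S \subseteq T$, the set $S$ is finite, and $\phi$ is an injective map on the members of $S$ in thin zones with the following properties:
$\phi(e)$ lies in the zone of $e$, its arguments lie in $S$, and $|\phi(e)| \le |e|$.

\begin{lemma}[Thin Definitions]
\label{lem:thin}
There is an admissible pair such that $|S| \le 2|V_1|(z+1)$ and $\phi$ is strictly increasing.
\end{lemma}
\begin{proof}
The set of all subterms of members of $V_1$, with the identity map, is admissible.
Choose an admissible pair with $|S|$ least.
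Whenever $\phi(e)$ is defined and not a constant, draw an arc from $e$ to the last argument of $\phi(e)$.
Out-degrees are at most one, and length decreases along arcs.
All other arguments of definitions lie in $V$ by Lemma~\ref{lem:zones}.

A vertex outside $V_1$ with in-degree zero could be deleted, so there is none.
There are no more arcs than vertices, so at most $|V_1|$ vertices have in-degree two or more.
Call these vertices and the members of $V_1$ \emph{special}.
Every other vertex has in-degree one.
Thus $S$ splits into at most $2|V_1|$ paths, each starting at a special vertex and containing no other.

Suppose a path contains $e$, and later $e'$, in the same thin zone.
Give $e$ the definition $\phi(e')$, and delete the vertices after $e$ up to and including $e'$.
No deleted vertex is in $V_1$ or is an argument of a remaining definition.
The new map is injective, and $|\phi(e')| \le |e'| < |e|$.
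This is a smaller admissible pair, a contradiction.
All vertices of a path except possibly the last lie in thin zones, so each path has at most $z+1$ vertices.

Finally, within each thin zone, replace $\phi$ by the increasing bijection with the same domain and range.
As length is monotone along the zone, this matches the $j$th shortest member of the domain with the $j$th shortest member of the range.
The latter is no longer than the former, because the old bijection did not increase length.
\qed
\end{proof}

\paragraph{\bf Wide zones.}
Starting from Lemma~\ref{lem:thin}, process the wide zones $Z \ne Z_0$ in order of decreasing $|\beta_Z|$.
Let $K$ exceed the length of every slot, and let $e_1 \prec \cdots \prec e_k$ be the current members of $S \cap Z$.
With notation as in~\eqref{eq:beta}, choose terms $e'_1 \prec \cdots \prec e'_k$ among the infinitely many beginning with $\beta' h^K$.
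Add them to $S$ and put
\[
\phi(e_j) = f(t_1,\ldots,t_{i-1},e'_j,\ldots,e'_j).
\]
This term begins with $\beta_Z h^K$, so it has the same slot as $\beta_Z h^\omega$ and lies in $Z$.
Similarly $e'_j$ lies in $Z'$, which has not been processed.

The number of members of $S$ in unprocessed wide zones, including $Z_0$, never grows.
Each step therefore adds at most as many terms as $S$ had initially, and in the end
\[
|S| \le 2|V_1|(z+1)^2 = O(rn^3).
\]
Now $\phi$ is defined on $S \setminus Z_0$.
It is strictly increasing, since it fixes $W$, preserves zones, and is strictly increasing within each zone.

\subsection{Evaluating Definitions}
Give $e \in S$ the \emph{weight} $|\beta_Z|$ if it lies in a wide zone $Z$, and $|e|$ otherwise.
Weight never exceeds length, by Lemma~\ref{lem:zones}.
The arguments of $\phi(e)$ have smaller weight than $e$.
For $W$ and thin zones this follows from $|\phi(e)| \le |e|$.
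For wide zones it follows from $|t_j| < |\beta_Z|$ and $|\beta_{Z'}| < |\beta_Z|$.

Let $\nu$ map $S \cap Z_0$ in a strictly increasing way into the set of terms $\overline{h^m}$ with $|S| \le m < 2|S|$.
On the rest of $S$, define by recursion on weight
\[
\nu(e) = f(\nu(e_1),\ldots,\nu(e_k)) \quad\text{where } \phi(e)=f(e_1,\ldots,e_k).
\]
Then~\eqref{eq:hom} holds.
The subterms of $\overline{h^m}$ are the terms $\overline{h^j}$ with $j \le m$, so the image of $\nu$ has $O(|S|)$ distinct subterms.
The next lemma completes the proof of Theorem~\ref{thm:small}.

\begin{lemma}[Order Preservation]
$\nu$ is strictly increasing on $S$.
\end{lemma}
\begin{proof}
Suppose $e \in S$ lies below $Z_0$.
Then so does $\phi(e)$, which therefore begins with $h^j g$ for some $j \ge 0$ and $g \prec h$.
If $j>0$, its first argument begins with $h^{j-1}g$.
That argument is a member of $S$ smaller than $\phi(e)$, so it also lies below $Z_0$.
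As weights decrease, we can repeat this step fewer than $|S|$ times before reaching a definition with root below $h$.
Hence $\nu(e)$ begins with fewer than $|S|$ copies of $h$ followed by a symbol below $h$, and so lies below $\nu(S \cap Z_0)$.
The case of $e$ above $Z_0$ is dual.
This settles all pairs with a member in $Z_0$.

For $e \prec e'$ outside $Z_0$, use induction on the sum of their weights.
We have $\phi(e) \prec \phi(e')$.
If their roots differ, we are done.
Otherwise their first differing arguments form a pair in $S$ of smaller weight, whose order $\nu$ preserves.
\qed
\end{proof}

\section{Classifying Precedences}
\label{sec:dichotomy}
\begin{lemma}[Jumps]
\label{lem:hard}
For any total order on $T$ with a jump, extended lexicographically to tuples, solving conjunctions of strict inequalities between tuples of length at most three is NP-hard.
\end{lemma}
\begin{proof}
We reduce from 3-SAT, using a jump $p \prec q$.
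For each propositional variable $x$, the atoms $(p,p) \prec (x,q)$ and $(x,p) \prec (q,q)$ hold iff $x \in \{p,q\}$.
Read $q$ as true.
Associate the pair $(p,x)$ with the literal $x$, and $(x,q)$ with $\lnot x$.
The first component is smaller than the second if the literal is true, and equal to it otherwise.
A clause whose literals have pairs $(s_1,t_1)$, $(s_2,t_2)$, $(s_3,t_3)$ is therefore true iff $(s_1,s_2,s_3) \prec (t_1,t_2,t_3)$.
\qed
\end{proof}

\begin{theorem}[Dichotomy]
\label{thm:main}
Fix a finite signature with at least two ground terms and a total precedence.
Constraint solving is in P if the precedence is separated, and NP-complete otherwise.
\end{theorem}
\begin{proof}
The separated case is Theorems~\ref{thm:sound}--\ref{thm:complete}.
Otherwise, Lemmas~\ref{lem:dense} and~\ref{lem:hard} give hardness.
For membership in NP, guess a solution as a DAG of the size given by Theorem~\ref{thm:small}, apply it, and merge equal subterms.
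Two terms can then be compared in polynomial time by descending to their first differing arguments until the roots differ.
\qed
\end{proof}

If $|T| \ge 2$, the two least elements of any well-founded total order on $T$ form a jump.
Unless $\mathrm{P}=\mathrm{NP}$, no such order can match the polynomial bound for these constraints.

\section{Pruning Matrix Search}
\label{sec:pruning}
In the matrix encodings of~\cite{spanning}, a partial assignment gives rise to a constraint.
Its connections contribute equations, and selected copies $C^i,C^j$ of a clause with $i<j$ contribute $\bar x_i \prec \bar x_j$ for their tuples of variables.
Demanding a ground solution loses no theorem: we can ground any matrix proof, merge copies that have become equal, and renumber the rest in increasing order.

A separated precedence exists exactly when $\Sigma$ has more non-constant symbols than constants.
In that case, choosing one lets $\mathcal A$ detect every unsolvable constraint.
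An inclusion-minimal conflict can then be found in polynomial time by trying to delete each atom in turn.
Disequations require no case analysis, for the following reason.

\begin{corollary}[Convexity]
For a separated precedence, a constraint that entails $s_1=t_1 \vee \cdots \vee s_k=t_k$, with $k \ge 1$, entails one of these equations.
\end{corollary}
\begin{proof}
Add all $s_i \ne t_i$ to the constraint.
Then $\mathcal A$ rejects by Theorem~\ref{thm:complete}, and by Theorem~\ref{thm:sound} at most one disequation is needed for the conflict.
\qed
\end{proof}

For other signatures we can say precisely what remains available.
An \emph{extension} of $\Sigma$ is a finite signature containing it, with a total precedence extending the given one.
Let $\Sigma^+$ be the extension with a fresh unary symbol at each end of the precedence and between every two consecutive symbols.
Its precedence is separated.

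\begin{corollary}[Extended Signatures]
For every total precedence, a constraint over $\Sigma$ is solvable in some extension iff it is solvable in $\Sigma^+$.
This can be decided in polynomial time.
\end{corollary}
\begin{proof}
A solution in an extension $\Delta$ is also one in $\Delta^+$, so $\mathcal A$ accepts over $\Delta^+$.
Over both $\Delta^+$ and $\Sigma^+$, the sentinels have unary roots that do not occur in the constraint, and the symbols that do occur are ordered alike.
Thus $\mathcal A$ has the same accepting run over $\Sigma^+$, and Theorems~\ref{thm:time} and~\ref{thm:complete} apply.
The converse is immediate.
\qed
\end{proof}

Running $\mathcal A$ over $\Sigma^+$ is therefore a safe pruning test for any input.
It misses exactly those conflicts that some fresh symbols would resolve, such as $x \ne a \wedge x \ne b$ in a universe of two constants.

\section{Related Work}
The use of the dictionary order to sort clause copies, and the observation that its constraints interact, are due to Eisenhofer, Rawson and Kov\'acs~\cite{spanning}, who later implemented their encodings~\cite{finding}.
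The order itself is older.
On ground terms it is the \emph{lex-order} of \textsc{Otter}~\cite{otter} and, for a suitable precedence, the standard order of Prolog.
Prolog puts constants first, which is on the hard side of Theorem~\ref{thm:main}.
When all arities are at most one, the structure is automatic, so decidability in that case follows from general results~\cite{automatic}.

Work on symbolic ordering constraints has concentrated on well-founded orders.
For lexicographic path orders with total precedence, Comon~\cite{comon} proved decidability and Nieuwenhuis~\cite{nieuwenhuis} NP-completeness.
For partial precedences, Boolean combinations of constraints are undecidable~\cite{endrullis}.
Korovin and Voronkov proved NP-completeness for Knuth--Bendix orders~\cite{kbo} and gave a polynomial algorithm for a single inequality~\cite{orient}.
Johann and Socher-Ambrosius~\cite{johann} obtain polynomial time when the simplification order may itself be chosen, but NP-completeness once it must be total.
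We know of no earlier polynomial algorithm for arbitrary conjunctions over a fixed total order, compatible with contexts, on an infinite Herbrand universe of finite signature.
The extended-signature semantics comes from Nieuwenhuis and Rubio~\cite{rubio}.

Over a dense order without function symbols, comparisons of tuples belong to the tractable Ord-Horn class of Nebel and B\"urckert~\cite{ordhorn}; Fr\"uhwirth~\cite{fruehwirth} gives propagation rules for them.
Steps~1 and~2 of $\mathcal A$ combine this style of closure with unification.
The pair graph and the completeness proof are what function symbols additionally require.
Our convexity result is an ordered counterpart of the classical independence of disequations~\cite{lassez}.

\section{Conclusion}
Over a finite signature with at least two ground terms, conjunctions of tuple constraints in the dictionary order are solvable in polynomial time when that order is dense, and are NP-complete otherwise.
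Density can be read off the precedence and obtained by adding symbols.
We have not implemented the algorithm or measured its effect on proof search.
We also leave open whether the full first-order theory of the order is decidable for non-monadic signatures.

\end{document}
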